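# Near-Tight Regret for Multi-Follower Bayesian Stackelberg Games with Action Feedback over Long Horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader with $L$ actions repeatedly commits to a mixed strategy against $n\ge2$ followers, each with $A$ actions and one of $K$ private types. Utilities are known and ties favor the leader. Types come from an unknown, arbitrarily correlated distribution, and the leader observes only actions. Personnat, Lin, Hossain and Parkes left an exponential gap between the upper and lower regret bounds for this problem. We show that it behaves like a bandit problem with
$$M=\min\{K^n,\ (nKA/d)^d\},\qquad d=\min\{n,L-1\},$$
arms, once the horizon $T$ exceeds a fixed polynomial in $M$. The minimax regret is then $\sqrt{MT}$, up to $2^{O(L)}$ and logarithmic factors when $L\le n$, and up to $\mathrm{poly}(n,L,\log KA)$ factors when $L>n$. If $n\ge4(L-1)\log_2A$, it is $\big(\Theta(nKA/L)\big)^{(L-1)/2}\sqrt T$, with no logarithmic gap. For $A=2$, majority voting already attains this rate.

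## 1 Introduction

A platform that announces a policy sees how its users respond, but rarely sees the preferences behind their responses. Personnat et al. (2026) model this situation as an online multi-follower Bayesian Stackelberg game. When types are revealed after each round, they obtain regret $\widetilde O(\sqrt{LT})$. When only actions are revealed, their bounds are
$$\Omega\big(\sqrt{\min\{L,nK\}\,T}\big)\qquad\text{and}\qquad \widetilde O\big(\min\{\sqrt{n^LK^LA^{2L}L},\ K^n\}\sqrt T\big).$$

The first term of the upper bound treats each best-response region as a separate bandit arm. This looks wasteful. Each round reveals $n$ actions, neighboring regions typically differ in a single type's response, and a larger action set lets each response carry more information. How much of the bound can a better algorithm remove?

**Our Contributions:** We determine the exponents for correlated types and long horizons (Table 1). The term $K^n$ improves to about $K^{n/2}$. For fixed $L$, the term $(nK)^{L/2}A^L$ improves to $(nKA)^{(L-1)/2}$. These improvements follow from standard tools (Section 3). Our main contribution is to show that the minimum of the two improved terms is essentially optimal.

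Section 4 treats binary actions. Section 5 treats large action sets, where the difficulty is that a follower has only $K$ types to hide, however many actions it has. We make it answer the same $K-1$ questions many times, each time alongside different questions to the other followers. Correlation turns each combination of questions into a new arm. To our knowledge, this is the first lower bound for this model that grows with $A$. The bounds also exclude $\mathrm{poly}(n,K,L)\sqrt T$ regret, which Personnat et al. asked about.

**Table 1:** Coefficient of $\sqrt T$ in the minimax regret. Here $c,C>0$ are absolute constants, and the lower bounds require $T\ge M^C$.

| | $n\ge4(L-1)\log_2A$ | $L\le n$ | $L>n$ |
|---|---|---|---|
| **Upper bound** | $(CnKA/L)^{(L-1)/2}$ | $C^d\sqrt{M\log(nKA)}$ | $CK^{n/2}\sqrt{L\log(nKA)}$ |
| **Lower bound** | $(cnKA/L)^{(L-1)/2}$ | $c^d\sqrt{M/\log A}$ | $cK^{n/2}n^{-3/2}$ |

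**Related Works:** Balcan et al. (2015) restrict the leader to extreme points of best-response regions. Bernasconi et al. (2023) and Balcan et al. (2025) reduce Stackelberg learning to linear bandits. Chen et al. (2026) combine both ideas for security games whose payoffs add across attackers. Our upper bounds follow this route. Our count of extreme points uses a lifting familiar from Minkowski sums. Montúfar et al. (2022) give sharp counts for the corresponding full-dimensional regions.

Our lower bounds build on posted pricing. Kleinberg and Leighton (2003) and Cesa-Bianchi et al. (2019) make many prices equally good and then perturb the distribution near one of them. The latter obtain $\Omega(\sqrt{KT})$ for $K$ valuations and $T\ge K^3$. We take products of such perturbations, as Cesa-Bianchi et al. (2023) do in two dimensions for bilateral trade, and use the change of measure of Auer et al. (2002).

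Exponential lower bounds are known in neighboring models. Bollini et al. (2026) assume unknown follower utilities. Shi et al. (2026) allow a joint response that does not factor across agents. Here utilities are known and there are no externalities between followers.

## 2 Model

**Multi-Follower Bayesian Stackelberg Game:** Let $n,K,A,L\ge2$. The leader chooses $x$ in the simplex $\Delta$ over $[L]$. Follower $i$ has a type $\theta_i\in[K]$ and utility $v_i(x,a_i,\theta_i)\in[0,1]$. The leader's utility is $u(x,\mathbf a)\in[0,1]$. All utilities are linear in $x$.

Let $\mathrm{BR}_i(k,x)$ be the set of best responses of type $k$ of follower $i$. Ties favor the leader: the response $\mathbf{br}(\boldsymbol\theta,x)$ is the lexicographically largest maximizer of $u(x,\cdot)$ on $\prod_i\mathrm{BR}_i(\theta_i,x)$. In our hard instances, each indifferent follower has a choice that is best for the leader whatever the others do, so tie-breaking needs no coordination.

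For a signed measure $g$ on $[K]^n$, let $g^x$ be its image under $\boldsymbol\theta\mapsto\mathbf{br}(\boldsymbol\theta,x)$. Put $U_g(x)=\sum_{\mathbf a}g^x(\mathbf a)u(x,\mathbf a)$.

**Online Learning Model:** The leader knows $u$, $v$ and $T$, but not the type distribution $\mathcal D$. In round $t$ it plays $x^t$ and observes $\mathbf{br}(\boldsymbol\theta^t,x^t)$ for a fresh draw $\boldsymbol\theta^t\sim\mathcal D$.

**Definition 2.1.** The minimax regret is
$$\mathrm{Reg}^*(T)=\sup_{u,v}\ \inf_{\text{algorithm}}\ \sup_{\mathcal D}\ \mathbb E\sum_{t=1}^T\Big(\max_xU_{\mathcal D}(x)-U_{\mathcal D}(x^t)\Big).$$

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following hold for $d=\min\{n,L-1\}$, $M=\min\{K^n,(nKA/d)^d\}$ and every $T\ge M^C$.*

*(a) If $L\le n$, then $c^d\sqrt{MT/\log A}\le\mathrm{Reg}^*(T)\le C^d\sqrt{MT\log(nKA)}$.*

*(b) If $n\ge4(L-1)\log_2A$, then $(cnKA/L)^{(L-1)/2}\sqrt T\le\mathrm{Reg}^*(T)\le(CnKA/L)^{(L-1)/2}\sqrt T$.*

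*(c) If $L>n$, then $cn^{-3/2}\sqrt{K^nT}\le\mathrm{Reg}^*(T)\le C\sqrt{K^nTL\log(nKA)}$.*

Below, $c$ and $C$ denote absolute constants that may differ between statements.

## 3 Corners of Best-Response Regions: Upper Bounds

**Definition 3.1.** A strategy $x$ is a *corner* if it is the unique solution of $\sum_\ell x(\ell)=1$ together with $L-1$ further equations. Each further equation is either $x(\ell)=0$, or $v_i(x,a,k)=v_i(x,a',k)$ with $a,a'\in\mathrm{BR}_i(k,x)$. Let $V$ be the set of corners.

**Lemma 3.1.** *For every $\mathcal D$, some corner is optimal. Moreover, $\log|V|=O(L\log(nKA))$, and $|V|\le2(15nKA/d)^d$ if $d=L-1\le n$.*

Counting all indifference hyperplanes would give $A^{2d}$. The proof in Appendix A gets $A^d$ by counting only indifferences between best responses.

**Theorem 3.1.** *For every $T$, there is an algorithm with expected regret $O\big(\sqrt{T\min\{|V|,\ K^n\log|V|\}}\big)$.*

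*Proof.* Play only corners. With $|V|$ arms and rewards in $[0,1]$, regret $O(\sqrt{|V|T})$ is achievable (Audibert and Bubeck, 2009).

Alternatively, represent $x$ by the vector $(u(x,\mathbf{br}(\boldsymbol\theta,x)))_{\boldsymbol\theta}\in\mathbb R^{K^n}$. The reward is its inner product with the indicator of $\boldsymbol\theta^t$. A linear bandit with $|V|$ actions in dimension $D$ and rewards bounded by 1 admits regret $O(\sqrt{DT\log|V|})$ (Bubeck et al., 2012). ∎

## 4 Lower Bounds with Binary Actions

### 4.1 Hidden Arms

Each hard instance has many equally good strategies. Any one of them can be improved by a perturbation that is invisible from the others.

**Definition 4.1.** A game *hides $N$ arms* with parameters $\lambda,\gamma\in(0,1]$ and $\Gamma\ge1$ if the following objects exist: a distribution $\mathcal D_0$, a set $G\subseteq\Delta$, disjoint sets $G_1,\dots,G_N\subseteq G$, strategies $x_\alpha\in G_\alpha$, and signed measures $g_\alpha$ of total mass 0 and $\ell_1$-norm 1. They must satisfy:

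- **(H1)** Under $\mathcal D_0$, every $x_\alpha$ is optimal, and every $x\notin G$ is suboptimal by at least $\gamma$.
- **(H2)** $|g_\alpha|\le\Gamma\mathcal D_0$ pointwise.
- **(H3)** $g_\alpha^x=0$ for $x\in G\setminus G_\alpha$, and $|g_\alpha^x|\le2\mathcal D_0^x$ for $x\in G_\alpha$.
- **(H4)** $|U_{g_\alpha}(x_\alpha)|\ge\lambda$.

**Lemma 4.1.** *If a game hides $N\ge2$ arms and $T\ge N^3\Gamma^2/\gamma^2$, then every algorithm has expected regret at least $\lambda\sqrt{NT}/64$ for some type distribution.*

Strategies outside $G$ may reveal a great deal, but a low-regret algorithm can rarely afford them. The proof is in Appendix B.2.

### 4.2 Few Leader Actions: Majority Voting

Let the actions be $\{0,1\}$. The *majority payoff* is $u=\mathbb 1[\sum_ia_i>n/2]$.

**Theorem 4.1.** *Let $d=L-1\le n/2$ and $N=(\lfloor n/2d\rfloor(K-1))^d\ge2$. There are follower utilities for which, with the majority payoff and $T\ge N^C$, every algorithm has expected regret at least $c\sqrt{NT/d}$ for some type distribution.*

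*Proof sketch.* Voters come in pairs whose votes cancel, except in a slab assigned to the pair. Where $d$ slabs meet, $d$ pairs decide the outcome. We hide a correlation among these pairs. See Appendix B.3. ∎

The horizon condition cannot be weakened to $T\ge N$, although that suffices for ordinary bandits.

**Proposition 4.1.** *For the majority payoff and any follower utilities, some algorithm has expected regret $O(nK^3\log(nKT))+O_L\big(n^{(L-1)/(L+1)}T^{L/(L+1)}\big)$.*

The proof is in Appendix B.4. For fixed $L\ge5$ and $n\ge2(L-1)$, this bound is $o(\sqrt{NT})$ at $T=N$ as $K\to\infty$.

### 4.3 Many Leader Actions

**Theorem 4.2.** *If $A=2$, $L>n$ and $T\ge K^{Cn}$, then $\mathrm{Reg}^*(T)\ge cn^{-3/2}\sqrt{K^nT}$.*

*Proof sketch.* The leader divides a budget among the followers. A follower's share either asks it one of $K-1$ threshold questions about its type or asks it nothing. A strategy thus spells a word in $\{0,\dots,K-1\}^n$. The budget caps the number of nonzero letters, and words that reach the cap become arms. See Appendix B.6. ∎

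## 5 Lower Bounds with Many Actions

With more actions, a follower can cycle through its questions $\Theta(A)$ times as one coordinate of $x$ increases. We describe its state by a nondecreasing *counter*, whose residue modulo $K$ is the current question. We want $m$ counters to spell about $mKA$ different words before they run out.

The *weight* of a word is its number of nonzero letters. Call a weight $s$ *usable* if $1\le s\le m$ and, when $K=2$, also $s\le\lceil m/2\rceil$. A *segment* is a coordinatewise nondecreasing sequence of at most $mK$ vectors in $\{0,\dots,2K\}^m$ whose residues modulo $K$ all have the same weight. The next lemma plays the role of a balanced constant-weight Gray code.

**Lemma 5.1.** *Let $\mathcal Y$ consist of all words in $\{0,\dots,K-1\}^m$ whose weight lies in a given nonempty set of usable weights. Then $|\mathcal Y|\ge mK/4$. For every $J\ge1$, there are $J$ segments whose residues lie in $\mathcal Y$ and include at least $\frac12\min\{|\mathcal Y|,JmK/4\}$ distinct words.*

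**Theorem 5.1.** *If $A\ge8$, $L\le n$ and $T\ge M^C$, then $\mathrm{Reg}^*(T)\ge c^d\sqrt{MT/\log A}$. The logarithm can be omitted if $n\ge4d\log_2A$.*

*Proof sketch.* Assign about $n/d$ followers to each of $d$ coordinates, and run them through the segments of Lemma 5.1. If they exhaust their words before their actions, repeat the list. The remaining followers label the repetitions. This last step is needed because discarding them could lose a factor $K^d$. See Appendix C. ∎

Appendix C.3 combines these results to prove Theorem 2.1.

**Dependence on the number of actions:** Fix $L\le n$ and ignore logarithms. The coefficient of $\sqrt T$ grows as $A^{(L-1)/2}$ until $(nKA)^{L-1}$ reaches $K^n$, and then stops growing. Even $L=K=2$ forces a coefficient $2^{n/2}/\mathrm{poly}(n)$ when $A=2^n$.

## 6 Discussion

### 6.1 Adversarial Types

Both bandit guarantees in Theorem 3.1 hold against an oblivious adversary. Lemma 3.1, applied to the empirical type distribution, shows that some corner is best in hindsight. Theorem 2.1 therefore also holds for obliviously chosen type sequences.

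### 6.2 Remaining Gaps

We do not determine the constant in the base of the exponential, and polynomial factors remain when $L>n$. The minimax rate at short horizons is open, and Proposition 4.1 shows that it can behave differently. Our lower bounds use correlation, so they do not cover independent types. Theorems 4.2 and 5.1 use parity terms in the leader's payoff, and it would be interesting to know which natural payoffs are equally hard.

## A Appendix for Section 3

**Proof of Lemma 3.1.** Fix $x$. Consider the polytope of strategies $x'$ with $\mathrm{BR}_i(k,x')\supseteq\mathrm{BR}_i(k,x)$ for all $i,k$. Its vertices are corners. On this polytope, favorable tie-breaking gives
$$U_{\mathcal D}(x')\ge\mathbb E_{\boldsymbol\theta\sim\mathcal D}\,u(x',\mathbf{br}(\boldsymbol\theta,x)).$$
The right side is linear in $x'$ and equals $U_{\mathcal D}(x)$ at $x'=x$. So some corner is at least as good as $x$.

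There are at most $nKA^2+L$ possible equations. Hence $|V|\le\binom{nKA^2+L}{L-1}\le(e(nKA^2+2))^{L-1}$.

Now let $d=L-1\le n$. The equations of a corner $x$ involve at most $d$ pairs $(i,k)$. Extend these to a set $S$ of exactly $d$ pairs, and define
$$P_S=\Big\{(x,y)\in\Delta\times\mathbb R^S:\ y_{ik}\ge v_i(x,a,k)\ \text{ for all }(i,k)\in S\text{ and }a,\quad \sum y_{ik}\le d+1\Big\}.$$
This polytope has dimension $2d$ and at most $f=dA+d+2$ facets. Set $y_{ik}=\max_av_i(x,a,k)$. The constraints tight at $(x,y)$ determine $x$ and then $y$, so $(x,y)$ is a vertex of $P_S$.

By the upper bound theorem (McMullen, 1970), a $2d$-dimensional polytope with at most $f$ facets has at most $\binom{f-d}{d}+\binom{f-d-1}{d-1}$ vertices. Therefore
$$|V|\le\binom{nK}{d}\cdot2\binom{dA+2}{d}\le2\Big(\frac{enK}{d}\Big)^d(2eA)^d\le2\Big(\frac{15nKA}{d}\Big)^d.\qquad∎$$

## B Appendix for Section 4

### B.1 Conventions for the Constructions

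**Coordinates.** All utilities depend on $x$ through $z=\Lambda\,(x(1),\dots,x(d))$, for a scale $\Lambda>0$. Since $d<L$, the vector $z$ ranges over $\{z\ge0:\sum_jz_j\le\Lambda\}$. Affine functions of $z$ are linear in $x$. We write $\mathbf e_k$ for a point mass at $k$.

**Followers.** We specify a type by a linear form $y(z)$, breakpoints $t_1<\dots<t_h$, and *distinct* actions $b_0,\dots,b_h$ to be played on the successive intervals. To realize it, give $b_j$ utility $\sum_{i\le j}(y-t_i)$, give all other actions utility $-1$, and rescale into $[0,1]$. At $t_j$, exactly $b_{j-1}$ and $b_j$ are tied.

**Padding.** Surplus actions are strictly dominated. Surplus types copy existing ones and have probability zero. Surplus followers have a fixed dominant action. Thus $\mathrm{Reg}^*$ is nondecreasing in $n$, $K$ and $A$.

**A single arm.** We always have $\mathrm{Reg}^*(T)\ge c\sqrt T$. Let one follower's dominant action reveal its binary type, and pay the leader for guessing it. This is the classical problem of predicting a coin with bias $\frac12\pm\Theta(T^{-1/2})$. It covers any construction below that yields $N=1$.

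### B.2 Proof of Lemma 4.1

Replacing $g_\alpha$ by $-g_\alpha$ if necessary, assume $U_{g_\alpha}(x_\alpha)\ge\lambda$. Let $T_\alpha$ count the rounds played in $G_\alpha$, and let $T_0$ count those played outside $G$. We may assume that the expected regret under $\mathcal D_0$ is below $\lambda\sqrt{NT}/64$. Then (H1) and the bound on $T$ give
$$\mathbb E_0T_0\le\frac{\sqrt{NT}}{64\gamma}\le\frac{T}{64N\Gamma}.$$

Choose $\alpha$ with $\mathbb E_0T_\alpha\le T/N$. Let $\varepsilon=\frac18\sqrt{N/T}$ and $\mathcal D_\alpha=\mathcal D_0+\varepsilon g_\alpha$. Since $\varepsilon\Gamma\le\frac12$, this is a distribution and $\mathcal D_\alpha\ge\mathcal D_0/2$. Bounding KL divergence by $\chi^2$ divergence,
$$\mathrm{KL}(\mathcal D_0^x\,\|\,\mathcal D_\alpha^x)\le2\varepsilon^2\sum_{\mathbf a}\frac{g_\alpha^x(\mathbf a)^2}{\mathcal D_0^x(\mathbf a)}.$$
By (H2), (H3) and $\|g_\alpha^x\|_1\le1$, this is zero on $G\setminus G_\alpha$, at most $4\varepsilon^2$ on $G_\alpha$, and at most $2\Gamma\varepsilon^2$ outside $G$.

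By the chain rule, the divergence between the two laws of the whole interaction is at most
$$\varepsilon^2\Big(\frac{4T}{N}+\frac{T}{32N}\Big)<\frac18.$$
Pinsker's inequality bounds their total variation distance by $\frac14$. Hence
$$\mathbb E_\alpha[T-T_\alpha-T_0]\ge T\Big(1-\frac12-\frac1{128}-\frac14\Big)\ge\frac T8.$$
Under $\mathcal D_\alpha$, each round in $G\setminus G_\alpha$ loses at least $\varepsilon\lambda$ against $x_\alpha$. The expected regret is at least $\varepsilon\lambda T/8=\lambda\sqrt{NT}/64$. ∎

### B.3 Proof of Theorem 4.1

**The game.** Let $m=\lfloor n/2d\rfloor$, $H=m(K-1)$ and $\Lambda=dH$. Assign $m$ pairs of voters, indexed by $p=0,\dots,m-1$, to each coordinate $j$. Half of the remaining voters, rounded down, always vote 1. The others always vote 0.

In pair $p$, type $k$ has threshold $\tau_{p,k}=p(K-1)+k$, except that the values $1$ and $H+1$ are replaced by $-\infty$ and $+\infty$. The first voter of the pair votes 1 iff $z_j\ge\tau_{p,k}$. The second votes 1 iff $z_j\le\tau_{p,k}-\frac12$. These weak inequalities agree with our tie-breaking rule.

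Define cells $I_1=(-\infty,\frac32]$, $I_h=[h,h+\frac12]$ for $1<h<H$, and $I_H=[H,\infty)$. For $\alpha\in[H]^d$, let $G_\alpha$ consist of the strategies with $z\in\prod_jI_{\alpha_j}$, and let $x_\alpha$ have $z=\alpha$. Let $G=\bigcup_\alpha G_\alpha$.

Write $h=p(K-1)+k$ with $1\le k<K$. In cell $I_h$, a vote depends on the type only through whether its threshold is at most $h$. Every pair other than the *active* pair $p$ therefore votes $(1,0)$ or $(0,1)$, regardless of its types. The active pair, with types $(\theta,\theta')$, casts $1+\zeta_j$ votes, where
$$\zeta_j=\mathbb 1[\theta\le k]-\mathbb 1[\theta'\le k].$$
The leader wins iff $\sum_j\zeta_j\ge1$.

Let $\nu_{\rm ext}$ be uniform on $\{(1,K),(K,1)\}$. Let $\nu_{\rm adj}$ be uniform on the $2(K-1)$ ordered pairs of consecutive types. Set $\mathcal D_0=\frac12\nu_{\rm ext}^{\otimes md}+\frac12\nu_{\rm adj}^{\otimes md}$.

**(H1).** The law of $\zeta$ is the same in every product of cells, so the winning probability is constant on them.

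Given $z$ outside these products, round each coordinate that lies in no cell up to the next integer, obtaining $z'$. This can only raise votes. The point $z'$ serves only for comparison and need not be feasible. Let $j$ be a rounded coordinate, with $z'_j=h=p(K-1)+k\ge2$. Give pair $p$ of this coordinate the types $(k,k+1)$. Then $\zeta_j=1$ at $z'$, and the pair's first voter votes 0 at $z$.

- If $K\ge3$ or $d$ is odd, choose consecutive types for the other active pairs so that $\sum_i\zeta_i=1$ at $z'$.
- Otherwise, choose them so that $\sum_i\zeta_i=2$, and give pair $p-1$ of coordinate $j$ the types $(2,1)$. Its first voter also has threshold $h$, so a second vote is lost at $z$.

In both cases the leader wins at $z'$ and loses at $z$. We prescribed at most $d+1$ pairs, so (H1) holds with $\gamma=\frac12(2K)^{-d-1}$.

**(H2) and (H3).** Write $\alpha_j=p_j(K-1)+k_j$. Let $g_\alpha$ be the product measure with factor $\frac12(\mathbf e_{(k_j,k_j+1)}-\mathbf e_{(k_j+1,k_j)})$ on pair $p_j$ of each coordinate $j$, and factor $\nu_{\rm adj}$ on every other pair. Then (H2) holds with $\Gamma=2(K-1)^d$.

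If $z_j$ lies in a cell other than $I_{\alpha_j}$, the two atoms of the $j$th signed factor cast the same votes. Thus $g_\alpha^x=0$ on $G\setminus G_\alpha$.

On $G_\alpha$, the measure $g_\alpha^x$ gives mass $2^{-d}\prod_j\zeta_j$ to one vote profile for each $\zeta\in\{\pm1\}^d$. The first component of $\mathcal D_0$ contributes probability $2^{-d-1}$ to each of these profiles. This proves (H3).

**(H4).** We have
$$|U_{g_\alpha}(x_\alpha)|=2^{-d}\Big|\sum_{i<d/2}(-1)^i\binom di\Big|=2^{-d}\binom{d-1}{\lfloor(d-1)/2\rfloor}\ge\frac1{\sqrt{8d}}.$$

Finally, $H\ge\max\{2,K-1\}$ gives $\Gamma\le2N$ and $1/\gamma\le2N^6$. Lemma 4.1 applies for $T\ge N^C$. ∎

### B.4 Proof of Proposition 4.1

Let $d=L-1$. Merge types of a voter that vote identically everywhere. Call a type *proper* if its indifference set is a hyperplane meeting the interior of $\Delta$. Every other type has a constant vote on each relatively open face of $\Delta$.

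For a proper type of voter $i$, choose an interior point on its hyperplane that lies on no different such hyperplane. Choose a second point nearby, on the side where the type votes 0. Since ties go to 1, no other type of voter $i$ votes differently at the two points. The difference in $\Pr(a_i=1)$ is therefore the type's marginal probability $p$.

By Hoeffding's inequality, $O(nK^3\log(nKT))$ rounds give estimates $\hat p\in[p,p+2/K]$ for all proper types, with probability at least $1-1/T$. On this event the estimates sum to at most $3n$.

Let $\rho(x,y)$ be the total estimated mass of the proper types that vote differently at $x$ and $y$. Within an open face, $|U_{\mathcal D}(x)-U_{\mathcal D}(y)|\le\rho(x,y)$. The voting patterns have VC dimension at most $d$, since $d+1$ halfspaces in $\mathbb R^d$ cannot produce every pattern.

Haussler (1995) shows that a class of VC dimension $d$ has $\epsilon$-packing number $O_d(\epsilon^{-d})$ under any probability measure. Taking a maximal packing in each face gives $O_L((n/\epsilon)^d)$ strategies, one of which is $\epsilon$-optimal. A bandit algorithm on them has regret $\epsilon T+O_L(\sqrt{(n/\epsilon)^dT})$. Choose $\epsilon=(n^d/T)^{1/(d+2)}$. If this exceeds 1, the claim is trivial. ∎

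### B.5 Words and Their Perturbations

The two remaining constructions share a type structure. Follower $i$ has a *rank* $k_i\in[K_i]$, where $K_i\le K$. One follower, with $2K_i\le K$, also has a *sign* $\xi\in\{\pm1\}$ as part of its type.

Fix $\eta\in(0,\frac12]$. Under $\mathcal D_0$, the sign is uniform and independent of the ranks. With probability $\eta$, the ranks are independent and uniform on $[K_i]$. Otherwise they are independent and uniform on $\{1,K_i\}$.

For a word $w\in\prod_i\{0,\dots,K_i-1\}$, define the answers $\beta_i^w=\mathbb 1[k_i\le w_i]$. For a word $\alpha$, define
$$g_\alpha(\xi,k)=\frac\xi2\prod_if_i(k_i),\qquad f_i=\begin{cases}\frac12(\mathbf e_{\alpha_i+1}-\mathbf e_{\alpha_i})&\text{if }\alpha_i\ne0,\\ \text{uniform on }[K_i]&\text{if }\alpha_i=0.\end{cases}$$
This measure has total mass 0 and $\ell_1$-norm 1.

**Lemma B.1.** *Let $\alpha$ have weight $S$.*

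1. *$|g_\alpha|\le\eta^{-1}(K-1)^S\mathcal D_0$.*
2. *If $w\ne\alpha$ has weight at most $S$, the image of $g_\alpha$ under $(\xi,\beta^w)$ is zero.*
3. *Under $(\xi,\beta^\alpha)$, the image of $g_\alpha$ is at most twice that of $\mathcal D_0$ in absolute value. The integral of $\xi(-1)^{\sum_i\beta_i^\alpha}$ against $g_\alpha$ is 1.*

*Proof.* (1) Each signed factor is at most $K_i/2\le K-1$ times the uniform distribution in absolute value.

(2) Some $i$ has $\alpha_i\ne0$ and $w_i\ne\alpha_i$, since otherwise the weight bound would force $w=\alpha$. Ranks $\alpha_i$ and $\alpha_i+1$ then give the same answer, so the factor $f_i$ cancels.

(3) The image of $g_\alpha$ gives mass $2^{-S-1}\xi(-1)^{\sum_i\beta_i}$ to each of the $2^{S+1}$ possible values. Each value has probability at least $(1-\eta)2^{-S-1}$ under $\mathcal D_0$. ∎

### B.6 Proof of Theorem 4.2

**The game.** Here $d=n$. Choose $s\in\{1,\dots,n-1\}$ maximizing $\binom{n-1}{s}(K-1)^s$. The maximum is at least $K^{n-1}/n$. Set $\Lambda=s/2+1/4$ and $\eta=1/(4n)$. Follower 1 carries the sign and has $K_1=\lfloor K/2\rfloor$ ranks. The other followers have $K$ ranks.

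For $i\ge2$, let $F_k=\Pr_{\mathcal D_0}(k_i\le k)$. Then $F_0=0$, and $|F_k-\frac12|\le\frac1{8n}$ for $1\le k<K$. Rank $k<K$ plays 1 iff $z_i\ge F_k$. Rank $K$ always plays 0.

For follower 1, let $\tau_k=k/(8K)$ for $0\le k<K_1$, and let $\tau_{K_1}=\infty$. Type $(k,+)$ plays 1 iff $z_1\ge\tau_k$. Type $(k,-)$ plays 1 iff $z_1\le\tau_k-1/(16K)$.

The leader's utility is
$$u=\frac1{2n}\Big(\frac n2+\sum_ia_i+\frac14(-1)^{\sum_ia_i}-\sum_{i\ge2}z_i\Big)\in[0,1].$$
Raising any $a_i$ gains at least $1/(4n)$, so ties go to 1.

Let $G$ exclude the strategies with $z_1\in(\tau_k-\frac1{16K},\tau_k)$ for some $1\le k<K_1$. Let $w_i(z)$ count the ranks of follower $i$ whose threshold ($F_k$ or $\tau_k$) is at most $z_i$. On $G$, the action profile is a function of $(\xi,\beta^{w(z)})$, and $(-1)^{\sum a_i}=\xi(-1)^{\sum\beta_i}$.

**The arms.** Take all words $\alpha$ with exactly $s$ nonzero letters among positions $2,\dots,n$, and with $\alpha_1\ne0$ if $K_1\ge2$. Their number satisfies
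$$K^n\ge N\ge\max\{K_1-1,1\}\,\frac{K^{n-1}}{n}\ge\frac{K^n}{5n}.$$
Let $G_\alpha=\{x\in G:w(z)=\alpha\}$. Define $x_\alpha$ by $z_1=\tau_{\alpha_1}$ and $z_i=F_{\alpha_i}$ for $i\ge2$. These coordinates sum to at most $s/2+1/8+1/8=\Lambda$, so $x_\alpha$ is feasible.

**(H1).** On $G$, the parity term has mean zero, so
$$2n\,U_{\mathcal D_0}=\frac{n+1}2+\sum_{i\ge2}(F_{w_i}-z_i)\le\frac{n+1}2,$$
with equality at every arm. Outside $G$, lower $z_1$ to the left end of its excluded interval. This gives a strategy in $G$ and changes only one type's action, from 0 to 1. That type has probability at least $\eta/K$. Thus we may take $\gamma=1/(16n^2K)$.

**(H2) and (H3).** Having $s+1$ nonzero letters among positions $2,\dots,n$ would cost at least $(s+1)/2-1/8>\Lambda$. So no feasible word has larger weight than the arms. Lemma B.1 gives (H3), and gives (H2) with $\Gamma=4nK^n$.

**(H4).** The measure $g_\alpha$ has factors of mass zero on at least two followers. It therefore annihilates constants and each individual $a_i$. Only the parity term remains, giving $\lambda=1/(8n)$.

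Since $N^3\Gamma^2/\gamma^2\le K^{Cn}$, Lemma 4.1 completes the proof. ∎

## C Appendix for Section 5

### C.1 Proof of Lemma 5.1

Fix a usable weight $s$, and start at the vector $(1^s,0^{m-s})$. For $i=1,\dots,m$:

1. Raise coordinate $i$ from 1 to $K-1$ in unit steps.
2. If $i+s\le m$, simultaneously raise coordinate $i$ to $K$ and coordinate $i+s$ to 1.

Every residue has weight $s$. Its support is a window of $s$ consecutive positions, and exactly the coordinates before the window equal $K$. The residue thus determines the vector, so the residues are distinct. Their number is $1+m(K-2)+(m-s)$, which lies between $mK/4$ and $mK$ for usable $s$. In particular, $|\mathcal Y|\ge mK/4$.

Now randomize this sequence. For each coordinate independently, choose $h\in\{0,\dots,K-2\}$ uniformly and apply the increasing map
$$0\mapsto0,\qquad K\mapsto2K,\qquad k\mapsto k+h+\mathbb 1[k+h\ge K]\quad(1\le k<K).$$
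This map cyclically shifts the nonzero residues. Then permute the coordinates uniformly at random. The result is a segment with distinct residues, each of which is uniform among the words of weight $s$.

Choose $s$ as the weight of a uniformly random word of $\mathcal Y$. Each word of $\mathcal Y$ is then covered with probability at least $p=mK/(4|\mathcal Y|)$. In expectation, $J$ independent segments cover at least
$$|\mathcal Y|(1-e^{-Jp})\ge\tfrac12\min\{|\mathcal Y|,JmK/4\}$$
words. ∎

### C.2 Proof of Theorem 5.1

**Step 1: Choose the words.** Let $m=\lfloor(n-1)/d\rfloor\ge n/(2d)$. Form $d$ groups of $m$ followers, each follower having $K$ ranks. The other $r=n-md\in[1,d]$ followers are *labelers*. Put
$$J_0=\lfloor(A-2)/6\rfloor\ge A/13,\qquad P=J_0mK/4\ge nKA/(104d),\qquad Y_s=\binom ms(K-1)^s.$$

- *Case 1: some usable $s$ has $Y_s\ge P$.* Let $\mathcal Y$ consist of the words of the least such weight.
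- *Case 2: no usable $s$ does.* Let $\mathcal Y$ consist of all words of usable weight.

Write $Y=|\mathcal Y|$. In Case 2, $K^m/2\le Y<mP\le m^2KA/24$. Hence $2^m<m^2A/6\le2^{m/2}A$, which gives $m<2\log_2A$. In particular, Case 1 holds whenever $n\ge4d\log_2A$.

Let $J=\min\{J_0,\lceil4Y/(mK)\rceil\}$, and let $R$ be the largest power of two with $RJ\le J_0$. Take $J$ segments from Lemma 5.1, and let $H$ be the number of distinct words they cover. Since $Y\ge mK/4$, we have $J\le8Y/(mK)$, and thus $H\ge JmK/16$. Also $RJ>J_0/2$. Therefore
$$H\ge\tfrac12\min\{Y,P\},\qquad HR\ge P/8.\tag{1}$$

**Step 2: Define the groups' counters.** Repeat the list of $J$ segments $R$ times. Number the resulting segments $q=0,\dots,RJ-1$, and add $3qK$ to every coordinate of segment $q$. The concatenation is nondecreasing and stays in $\{0,\dots,BK\}^m$, where $B=3J_0$.

Let $F$ be the number of vectors in one repetition, and let $\sigma=1/(FdR^d)$. Place vector $f\in\{0,\dots,F-1\}$ of repetition $\rho\in\{0,\dots,R-1\}$ at position $\rho+f\sigma$. The counters of group $j$ are the entries of the last vector placed at or before $z_j$.

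A *grid point* has $z_j=\rho_j+f_j\sigma$ for every $j$. With $\Lambda=dR$, all grid points are feasible. The groups' residues at a grid point depend only on $f_1,\dots,f_d$.

**Step 3: Define the labelers' counters.** If $K\le3$, give each labeler one rank and the constant counter 0, and set $Q=1$. Otherwise, let $Q$ be the largest power of two with $2(Q+1)\le K$, and give each labeler $Q+1$ ranks. In both cases $Q\ge K/5$. The first labeler carries the sign.

Suppose $K\ge4$. For $t\in[r]$, let $j_t$ be the least $j\in[d]$ with $R^j\ge Q^t$, or $d$ if there is none. Define
$$y_t=\sum_{j\le j_t}R^{j-1}z_j,\qquad h_t=\min\{\lfloor y_t/Q^{t-1}\rfloor,\ RQ-1\}.$$
The counter of labeler $t$ is $(Q+1)\lfloor h_t/Q\rfloor+1+(h_t\bmod Q)$. It is nondecreasing in $y_t$ and at most $(Q+1)B$. Its residue modulo $Q+1$ is $1+(h_t\bmod Q)$, which is never zero.

At a grid point, put $I=\sum_{j\le d}R^{j-1}\rho_j$. The choices of $\sigma$ and $j_t$ give
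$$\lfloor y_t\rfloor=I\bmod R^{j_t}<R^{j_t}\le RQ^t,$$
so the cap on $h_t$ has no effect. Either $Q^t$ divides $R^{j_t}$ or $j_t=d$, so $\lfloor y_t\rfloor\equiv I\pmod{Q^t}$. Hence $h_t\bmod Q=\lfloor I/Q^{t-1}\rfloor\bmod Q$. The labelers' residues together determine $I\bmod Q^r$.

**Step 4: Count the arms.** Let $c_i(z)$ be the counter of follower $i$, and let $w_i(z)=c_i(z)\bmod K_i$. The grid points spell $H^d\min\{R^d,Q^r\}$ distinct words. By (1), and because $Y\ge P$ or $Y\ge K^m/2$, this number is at least
$$\min\{(P/8)^d,\ (K^m/4)^d(K/5)^r\}\ge832^{-d}M.$$

The total weight of the $d$ groups takes one value in Case 1, and at most $md\le2d\log_2A$ values in Case 2. Let $S_0$ be its most frequent value among these words. The arms are the words attaining $S_0$, and $x_\alpha$ is any grid point spelling $\alpha$. Thus
$$N\ge832^{-d}M\ \text{ in Case 1},\qquad N\ge\frac{832^{-d}M}{2d\log_2A}\ \text{ in Case 2}.\tag{2}$$

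**Step 5: Define the utilities.** The *level* of rank $k$ of follower $i$ is
$$b=\lfloor c_i/K_i\rfloor+\mathbb 1[k\le w_i]\in\{0,\dots,B\}.$$
It counts the integers in $[1,c_i]$ congruent to $k$ modulo $K_i$. It is therefore a nondecreasing, right-continuous step function of the follower's linear form, which is $z_j$ or $y_t$.

Use *regular* actions $0,\dots,B+1$ and *buffer* actions $\bot_1,\dots,\bot_B$. This requires $2B+2\le A$ actions. A type at level $b$ plays $b$, or $b+1$ if it carries the sign $-1$. The only exception is that, if its level jumps to $b$ at a breakpoint $\tau$, it plays $\bot_b$ on $(\tau-\delta,\tau)$.

Choose $\delta>0$ smaller than all gaps between breakpoints, and small enough that no grid point falls in a buffer interval. Each type uses distinct actions on successive intervals, so Appendix B.1 realizes this behavior.

While a group is in segment $q$, all its levels lie in $\{3q,3q+1,3q+2\}$. A profile without buffers thus reveals each group's segment, and hence its weight. Call such a profile *admissible* if the segments read from the groups' first followers exist and have total weight $S_0$. Define
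$$u(\mathbf a)=\begin{cases}\frac34+\frac14(-1)^{\sum_ia_i}&\text{if }\mathbf a\text{ is admissible},\\[2pt] \frac1{4(1+h)}&\text{otherwise, where }h\ge0\text{ is the number of buffers in }\mathbf a.\end{cases}$$
Every tie is between a buffer and a regular action. The regular action is strictly better for the leader, so ties resolve as described.

**Step 6: Verify the hidden arms.** Use $\mathcal D_0$ and $g_\alpha$ from Appendix B.5, with $\eta=\frac12$. Let $G$ consist of the strategies at which no type plays a buffer and the groups have total weight $S_0$. Let $G_\alpha=\{x\in G:w(z)=\alpha\}$.

The sign affects neither buffers nor admissibility, and it flips the parity. Conditional on the ranks, the expected utility is therefore either $\frac34$ or at most $\frac14$. On $G$ it is always $\frac34$. Outside $G$, the second alternative has probability at least $1/(2K)$. So (H1) holds with $\gamma=1/(4K)$.

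At each point of $G$, the profile is a function of $(\xi,\beta^{w(z)})$. Its parity is $\xi(-1)^{\sum\beta_i}$, up to a sign that depends only on $z$. All words spelled on $G$ have the same weight $S\le S_0+r$. Lemma B.1 gives (H3), gives (H4) with $\lambda=\frac14$, and gives (H2) with $\Gamma=2(K-1)^S$.

**Step 7: Bound the horizon.** We have $N\le K^n$ and $N\le(HR)^d\le(J_0mK)^d$, so $N\le M$.

Every weight $s$ occurring in $\mathcal Y$ satisfies
$$(K-1)^{s-1}\le Y_{s-1}\le\max\{1,P\}\le nKA/d.$$
Since $r\le d$, it follows that $(K-1)^S\le(nKA/d)^{3d}$. Also $(K-1)^S\le K^n$, so $\Gamma\le2M^3$. As $K\le M$, we obtain $N^3\Gamma^2/\gamma^2\le M^C$. Lemma 4.1 and (2) prove the theorem. ∎

### C.3 Proof of Theorem 2.1

The upper bounds follow from Lemma 3.1 and Theorem 3.1. The lower bound in (c) is Theorem 4.2, since $M=K^n$ there.

For (a), Theorem 5.1 covers $A\ge8$. Suppose $A\le7$, so that $M\le(7nK/d)^d$.

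- If $n\ge2d$, apply Theorem 4.1. Its number of arms satisfies $56^{-d}M\le(nK/8d)^d\le N\le M$. The case $N=1$ is covered by Appendix B.1.
- If $n<2d$, then $d\ge2$ and $K^d\le M\le(14K)^d$. Apply Theorem 4.2 to $d$ of the followers.

Both cases give $\mathrm{Reg}^*(T)\ge c^d\sqrt{MT}$ for $T\ge M^C$.

For (b), put $\mu=n/d\ge4\log_2A\ge4$. Then $K^{\mu-1}\ge2^{\mu-1}\ge\mu2^{\mu/4}\ge\mu A$, so $M=(nKA/d)^d$. In this range, none of the lower bounds above has a logarithmic loss. Since $L/2\le d<L$, part (b) follows. ∎
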